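# Perfect recall at high supports: itemsets, repetition-free sequences and sequences need different window sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

To avoid losing frequent patterns of a data stream, one usually mines a window at a lowered support threshold. We ask whether this costs more for sequences than for itemsets, and whether lowering the threshold is the best method. Transactions are independent, identically distributed and of length at most $\ell$. Up to a fixed risk, a miner must report all patterns of support at least $\theta$ and reject any given pattern of support at most $\theta-\varepsilon$.

For $0<1-\theta\le\varepsilon\le\theta/2$ and large $\ell$, we determine the optimal window size up to absolute constants. With $\kappa=(1-\theta)/\varepsilon$, it is $\ell/\varepsilon$ times $\kappa$ for itemsets, $\kappa^{2/3}$ for sequences without repeated items, and $1/\ln(2/\kappa)$ for general sequences. In the middle case every threshold rule needs $\kappa^{1/2}$, and the optimum is reached by counting collisions. Under arbitrary distribution drift, threshold rules become optimal again.

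*Keywords:* Data streams; Recall; Sequential patterns; Sample complexity; Lower bounds

## 1. Introduction

A miner that stores part of a stream can report patterns that are not frequent, and can lose patterns that are. Laur, Nock, Symphor and Poncelet [1] let the user choose one of these errors, and remove it with high probability by shifting the support threshold. Their analysis treats itemsets and sequential patterns alike.

Two remarks in [1] go beyond its theorems. One suggests that sequences may be intrinsically harder than itemsets. The other asserts that no technique can remove one error at a much smaller cost in the other, although the lower bounds given there concern only shifted thresholds. Together they raise the following question.

> *At equal transaction length, does the price of perfect recall depend on the kind of pattern, and does shifting the threshold always achieve the best price?*

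We answer it for long transactions. At high supports, meaning that $1-\theta$ is small compared with the tolerance $\varepsilon$, order raises the price and repetition of items raises it again. For ordered data without repetitions, such as rankings or lists of first visits, thresholds are polynomially suboptimal on stationary streams.

Section 2 sets up the problem. Section 3 gives the miners and the lower bounds, and then discusses drift, precision and small tolerances. Section 4 compares the results with earlier work, and Section 5 concludes. Two proofs are deferred to appendices. The paper contains no experiments.

## 2. Problem statement

Items come from a countably infinite alphabet. Transactions and patterns belong to one of three settings:

- **Set:** finite sets of items, ordered by inclusion;
- **Perm:** finite sequences without repeated items, ordered by the subsequence relation;
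- **Seq:** all finite sequences of items, with the same relation.

A transaction *misses* a pattern if it does not contain it. The window $S$ consists of $m$ independent draws from an unknown distribution $\mathcal D$ on transactions of length at most $\ell$. A pattern $T$ has true support $\rho(T)$ and observed support $\rho_S(T)$. It is *frequent* if it belongs to $X_\theta=\{T:\rho(T)\ge\theta\}$.

A miner is a possibly randomized map from $S$ to a set $A$ of patterns. It knows $\ell,\theta,\varepsilon$ and a risk $\delta$. We do not restrict it to a candidate set.

**Definition 1.** A *recall miner* satisfies, for every $\mathcal D$:

(a) $\Pr[X_\theta\subseteq A]\ge1-\delta$;

(b) $\Pr[T\in A]\le\delta$ for each $T$ with $\rho(T)\le\theta-\varepsilon$.

A *precision miner* satisfies $\Pr[A\subseteq X_\theta]\ge1-\delta$, and $\Pr[T\notin A]\le\delta$ for each $T$ with $\rho(T)\ge\theta+\varepsilon$. A miner is a *threshold miner* if $A=\{T:\rho_S(T)\ge\theta'\}$, where $\theta'$ may depend arbitrarily on $S$.

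Condition (b) is our formalization of a limited loss on the second criterion. Under any weighting of patterns by a probability distribution, it bounds by $\delta$ the expected weight of reported patterns of support at most $\theta-\varepsilon$. This includes the weighting by $\mathcal D$ used in [1]. Our lower bounds for arbitrary miners use (b) as stated, rather than this weighted consequence.

Throughout, $0<\theta<1$, $\varepsilon>0$ and $0<\delta\le1/4$ are fixed, and **all results assume $\ell\ge\ell_0(\theta,\varepsilon,\delta)$**. The constants in $O$, $\Omega$ and $\Theta$ are absolute. Terms $o(1)$ vanish as $\ell\to\infty$, uniformly over distributions and patterns.

## 3. Our approach

Write
$$v=1-\theta,\qquad \kappa=v/\varepsilon,\qquad u=v+\varepsilon.$$
A frequent pattern is missed with probability at most $v$. A pattern covered by (b) is missed with probability at least $u$.

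**Theorem 1.** *Suppose $1-\theta\le\varepsilon\le\theta/2$. The least window size admitting a recall miner is $\Theta(\varphi\,\ell/\varepsilon)$, with $\varphi$ as follows.*

| Setting | Arbitrary miners | Threshold miners |
|---|---|---|
| Set | $\kappa$ | $\kappa$ |
| Perm | $\kappa^{2/3}$ | $\kappa^{1/2}$ |
| Seq | $1/\ln(2/\kappa)$ | $1/\ln(2/\kappa)$ |

*The last row holds even if no item occurs more than twice in a transaction.*

Sections 3.1–3.3 prove this theorem and assume its hypothesis. In particular, $\kappa\le1$ and $u\le\min(2\varepsilon,2/3)$.

We use two elementary bounds. Counting the subpatterns of a transaction gives
$$\sum_T\rho(T)\le2^\ell,\qquad \sum_{|T|\le s}\rho(T)\le(e\ell/s)^s\quad(1\le s\le\ell).\tag{1}$$
Dividing by $\theta$ bounds the corresponding numbers of frequent patterns.

Next, suppose disjoint events of probabilities $p_i$ occur $N_i$ times in $m$ independent trials. A union bound over the trials involved gives
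$$\Pr[N_i\ge n_i\text{ for all }i]\le\prod_i\frac{(mp_i)^{n_i}}{n_i!}.\tag{2}$$
Thus a given frequent pattern is missed at least $n$ times with probability at most $(emv/n)^n$.

### 3.1. Lowering the threshold

A transaction that misses an itemset misses one of its items. There is a similar statement in Perm.

**Definition 2.** The $i$th *link* of $T=a_1\cdots a_h$ is $a_{i-1}a_i$, or $a_1$ alone if $i=1$. A transaction *breaks $T$ at $i$* if it contains $a_1\cdots a_{i-1}$ but not $a_1\cdots a_i$.

A transaction that misses $T$ breaks it at exactly one index. In Perm it then misses that link, because $a_{i-1}$ occurs only once.

**Proposition 1.** *Threshold miners attain the last column of Theorem 1.*

**Proof.** Let $\mathrm{kl}$ denote binary relative entropy. By (1) and the Chernoff–Hoeffding bound [2], the threshold $\theta-\varepsilon/2$ violates $X_\theta\subseteq A$ with probability at most $\theta^{-1}2^\ell e^{-mK}$, where
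$$K=\mathrm{kl}(\theta-\varepsilon/2\,\|\,\theta)=\int_0^{\varepsilon/2}\frac{(\varepsilon/2-x)\,dx}{(\theta-x)(v+x)}\ge\frac{\varepsilon}{4\theta}\ln\Big(1+\frac{\varepsilon}{4v}\Big).\tag{3}$$
For $m=\lceil\ell/K\rceil$ this probability is $o(1)$, and (b) follows from Chebyshev's inequality. This settles Seq. It also settles the other settings when $\kappa$ exceeds an absolute constant, so we may assume that $\kappa$ is small.

Put $r=1$ for Set and $r=2$ for Perm. Take
$$m=\lceil60\,\ell\kappa^{1/r}/\varepsilon\rceil,\qquad \theta'=1-\varepsilon/2,\qquad n=\lceil m\varepsilon/2\rceil.$$
For small $\kappa$ we have $rn\le\ell$. Condition (b) holds as before.

If a frequent pattern is lost, then $n$ transactions of $S$ miss it. Keep one missed item or link for each of them. This yields a frequent subpattern of length at most $rn$ that is still missed $n$ times. By (1) and (2), such a subpattern exists with probability at most
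$$\frac1\theta\Big[\Big(\frac{e\ell}{rn}\Big)^r\frac{emv}{n}\Big]^n\le\frac1\theta\Big[2e\Big(\frac{2e}{60}\Big)^r\Big]^n\le\frac{2^{-n}}\theta=o(1).\qquad\square$$

### 3.2. Counting collisions

In Perm, a miner can also use the places where a pattern breaks. Lay the pattern out in a reference transaction. Links whose two items are close together come from a small family, so breaks on them are strong evidence against the pattern. The pattern has few long links, so many breaks on long links must produce collisions, that is, repeated breaks at one link. Balancing these two tests gives the exponent $2/3$.

**Proposition 2.** *In Perm, there is a recall miner with window size $O(\ell\kappa^{2/3}/\varepsilon)$.*

**Proof.** Let $B$ be a large absolute constant. The window consists of $\lceil\ln\ell\rceil$ transactions called *anchors*, followed by $m=\lceil4B\ell\kappa^{2/3}/\varepsilon\rceil$ transactions called *tests*. Put $t=m\varepsilon/4$ and $L=\ell/t$, so that
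$$mv=4t\kappa,\qquad L^3\kappa^2\le B^{-3}.\tag{4}$$
By Proposition 1, we may assume that $\kappa$ is small enough for $L\ge2$ and $8e\kappa\le1/2$ to hold.

Let $g_j=2^j\sqrt L$, and let $J$ be the least integer with $g_{J-1}\ge L$. Then $g_{J-1}<2L$. For $0\le j\le J$ put $t_j=2^{-j/4}t/7$, so that $\sum_jt_j<t$. Define
$$k_0=\lfloor t_0/2\rfloor,\qquad k_j=\Big\lfloor\frac{t_j^2g_j}{64\ell}\Big\rfloor=\Theta\Big(\frac{2^{j/2}t}{\sqrt L}\Big)\quad(1\le j\le J).$$
In particular, $k_J=\Theta(tL^{-1/4})$. Every $k_j$ is at most $\ell/2$ and grows linearly with $\ell$, while $J$ stays bounded.

*The miner.* Given $T$, let $N_i$ be the number of tests that break it at $i$. For each anchor, consider the longest prefix of $T$ that the anchor contains. The *span* of a link of this prefix is the distance between its two items in the anchor, and the first link has span zero. Partition these links into classes:

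- $I_0$ contains the spans at most $g_0$;
- $I_j$ contains the spans in $(g_{j-1},g_j]$, for $0<j<J$;
- $I_J$ contains the spans greater than $g_{J-1}$.

Compute
$$Y_0=\sum_{i\in I_0}N_i,\qquad Y_j=\sum_{i\in I_j}\lfloor N_i/2\rfloor\quad(j\ge1).$$
Reject $T$ if some $N_i\ge t/2$, or if $Y_j\ge k_j$ for some anchor and some $j$. Report it otherwise.

*Condition (a).* If the first rule rejects a frequent pattern, then a frequent pattern of length at most two is missed at least $t/2$ times. By (1) and (2), this has probability at most $\theta^{-1}(e\ell/2)^2(8e\kappa)^{t/2}=o(1)$.

Now condition on an anchor, and suppose that $Y_j\ge k_j$ for a frequent $T$. We can select at most $k_j$ links of $I_j$ that carry at least $k_0$ breaks if $j=0$, and at least $2k_j$ breaks otherwise. Their items form a frequent subsequence $W$ of the anchor. Distinct breaks come from distinct tests, and all these tests miss $W$.

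The anchor has at most $2\ell g_j$ pairs of positions at distance at most $g_j$, including distance zero. For $j<J$, there are therefore at most $(2e\ell g_j/k_j)^{k_j}$ possible $W$. For $j=J$, counting sets of at most $2k_J$ positions gives $(e\ell/(2k_J))^{2k_J}$.

By (2), the probability that some frequent $T$ has $Y_j\ge k_j$ is at most $\beta_j^{k_j}$, where
$$\beta_0=\frac{2e\ell g_0}{k_0}\cdot\frac{emv}{k_0}=O(L^{3/2}\kappa),$$
$$\beta_j=\frac{2e\ell g_j}{k_j}\Big(\frac{emv}{2k_j}\Big)^2=O(2^{-j/2}L^3\kappa^2)\qquad(0<j<J),$$
$$\beta_J=\Big(\frac{e\ell}{2k_J}\cdot\frac{emv}{2k_J}\Big)^2=O(L^3\kappa^2).$$
By (4), a sufficiently large $B$ makes all of these at most $1/2$. The sum over anchors and classes is then $o(1)$.

*Condition (b).* Fix $T$ with $\rho(T)\le\theta-\varepsilon$. Let $p_i$ be the probability of a break at $i$, so that $\sum_ip_i\ge\varepsilon$. If some $p_i\ge\varepsilon/4$, the first rule rejects $T$ with probability $1-o(1)$.

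Otherwise, some prefix of $T$ is missed with probability between $\varepsilon/4$ and $\varepsilon/2$. With probability $1-o(1)$, an anchor contains this prefix. Condition on the anchors and fix such an anchor. Its classes together satisfy $\sum_i mp_i\ge t$, so some class satisfies
$$\sum_{i\in I_j}mp_i\ge t_j.$$

We claim that $\mathbb EY_j\ge2k_j$. This is immediate for $j=0$. For $j\ge1$, the spans sum to at most $\ell$, so $|I_j|\le M:=\lceil\ell/g_{j-1}\rceil$. Since $g_{j-1}<2L$, we have $t_j\le M\le4\ell/g_j$.

For $N\sim\mathrm{Bin}(m,p)$, consider
$$f(p)=\mathbb E(N-1)_+=mp-1+(1-p)^m.$$
This function is convex and increasing, and $f(0)=0$. If $mp\le1$ and $m\ge4$, then
$$f(p)\ge\binom m2p^2-\binom m3p^3\ge\frac{(mp)^2}4.$$
Using $\lfloor N/2\rfloor\ge(N-1)_+/2$ and Jensen's inequality on $M$ terms, padded with zeros, we get
$$\mathbb EY_j\ge\frac M2f\Big(\frac{t_j}{mM}\Big)\ge\frac{t_j^2}{8M}\ge\frac{t_j^2g_j}{32\ell}\ge2k_j.$$

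Changing one test changes $Y_j$ by at most one. The bounded differences inequality [3] gives $\Pr[Y_j<k_j]\le\exp(-2k_j^2/m)=o(1)$. $\square$

The rule can be evaluated in polynomial time for each pattern. Once it rejects a prefix it rejects every extension, so it can replace the support test in a prefix-growth algorithm.

### 3.3. Optimality

Our bounds for arbitrary miners rest on giving a window two explanations.

**Lemma 1.** *Draw at random a distribution $\mathcal D$ and a pattern $T$ with $\rho(T)\le\theta-\varepsilon$, and then draw $S$ from $\mathcal D$. Suppose that a pattern $T'$, which may depend on all of these, is frequent with probability greater than $1/2$, and that $(S,T')$ has the same law as $(S,T)$. Then no recall miner exists at this window size.*

*The same holds for precision miners if $\rho(T)\ge\theta+\varepsilon$ and $T'$ is infrequent with probability greater than $1/2$.*

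**Proof.** A recall miner would satisfy $\delta\ge\Pr[T\in A]=\Pr[T'\in A]>1/2-\delta$, contradicting $\delta\le1/4$. For precision, use the complement of $A$. $\square$

**Proposition 3.** *Every recall miner needs $m=\Omega(\ell\kappa/\varepsilon)$ in Set and $m=\Omega(\ell/(\varepsilon\ln(2/\kappa)))$ in Seq. The second bound holds with at most two occurrences of each item per transaction.*

**Proof.** Take items $(i,j,\pm1)$ with $i\le r$ and $j\le n$, in lexicographic order. For $z\in\{\pm1\}^{r\times n}$, let $T_z$ consist of the items $(i,j,z_{ij})$ in this order. Draw an array $y$ uniformly.

A *probe* picks an independent uniform column $j_i$ in every row $i$, and marks the item $x_i=(i,j_i,y_{ij_i})$. With probability $u$, a transaction is built from the marks of a fresh probe. Otherwise it is a fixed default transaction.

Let $y'$ agree with $y$ on the cells probed in $S$ and differ from it elsewhere. Given the probe locations, $y\mapsto y'$ is an involution that leaves $S$ unchanged. Hence $(S,y')$ has the law of $(S,y)$.

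Every mark lies in $T_y$. With probability at least $3/4$, the window has at most $4mu$ probes, and then
$$\Pr[\text{all marks of a fresh probe lie in }T_{y'}]\le(4mu/n)^r.\tag{5}$$

*Itemsets.* Take $r=1$ and $n=\lfloor\ell/2\rfloor$. The default transaction contains all items, and a probe deletes its marked item. Then $\rho(T_y)=\theta-\varepsilon$. By (5), Lemma 1 applies to $T_y$ and $T_{y'}$ whenever
$$m\le nv/(4u^2).\tag{6}$$

*Sequences.* Take $r=\lceil\log_2(2/\kappa)\rceil$ and $n=\lfloor\ell/(4r)\rfloor$. Let $U_i$ list the $2n$ items of row $i$, and use $U_1\cdots U_r$ as the default.

Given a probe, let $E_i$ be the prefix of $U_i$ ending at $x_i$, let $F_i$ be the suffix starting at $x_i$, and let $G_i$ be $U_i$ without $x_i$. The probe produces
$$G_1\,(E_2F_1G_2)\,(E_3F_2G_3)\cdots(E_rF_{r-1}G_r).$$
Each item occurs at most twice, so the length is at most $\ell$. We claim that this transaction misses $T_z$ exactly when all the marks lie in $T_z$.

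Suppose $x_i\notin T_z$. Embed row $i$ of $T_z$ in $G_i$, each earlier row $h$ in $G_hF_h$, and each later row $h$ in $E_hG_h$. These pieces occur in the required order.

Conversely, suppose all marks lie in $T_z$. Since there is no $E_1$, an embedding must match $x_1$ in $F_1$. Since $E_i$ precedes $F_{i-1}$, it must by induction match each $x_i$ in $F_i$. There is no $F_r$, which proves the claim.

Thus $\rho(T_y)=\theta-\varepsilon$. If $m\le n/(8u)$, then (5) bounds the probability of missing $T_{y'}$ by $u2^{-r}\le v$. Lemma 1 applies. $\square$

For Perm we need another construction. Given an integer $d$, let $R_0$ be a concatenation of $k=\lfloor\ell/(2d)\rfloor$ blocks. Each block has the form $a_1\cdots a_db_1\cdots b_d$ and uses its own items. The *flaw* $(x,z)\in[d]^2$ rewrites a block as
$$(\text{the }a\text{'s except }a_x)\;\;b_z\,a_x\;\;(\text{the }b\text{'s except }b_z).$$
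The rewritten block contains every pair $a_{x'}b_{z'}$ except $a_xb_z$.

For $y\in([d]^2)^k$, let $T_y$ take the pair indexed by $y_i$ from each block $i$. A transaction with at most one flaw per block misses $T_y$ exactly when some block $i$ has flaw $y_i$.

**Proposition 4.** *In Perm, every threshold recall miner needs $m=\Omega(\ell\sqrt\kappa/\varepsilon)$.*

**Proof.** Put $d=\lceil\sqrt{6/\kappa}\,\rceil$, and let $w\le\min(1,3\varepsilon)$. With probability $1-w$, a transaction is $R_0$. Otherwise it has independent uniform flaws in two distinct, uniformly chosen blocks. Every $T_y$ is frequent, because it is missed with probability at most $2w/d^2\le v$.

Suppose $m\le k/(150\varepsilon)$. With probability at least $4/5$, the window has at most $k/10$ flawed transactions. We try to assign to each of them one of its two blocks, using no block twice. By Hall's theorem, this fails only if some $s$ of them have all their blocks in a set of size $s-1$. The conditional probability of failure is at most
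$$\sum_{1\le s\le k/10}\binom{\lfloor k/10\rfloor}{s}\binom{k}{s-1}\Big(\frac sk\Big)^{2s}\le\sum_{s\ge1}\frac{2s}{k}\Big(\frac{e^2}{10}\Big)^s=o(1).$$

Copy the assigned flaws into $y$ and complete it arbitrarily. With probability at least $4/5-o(1)$, we obtain a frequent $T_y$ that every flawed transaction of $S$ misses. Hence
$$\rho_S(T_y)=\rho_S(R_0).\tag{7}$$

Now take $w=u$, so that $\rho(R_0)=\theta-\varepsilon$. By (7), a threshold miner satisfying (a) reports $R_0$ with probability at least $4/5-\delta-o(1)>1/2$. This violates (b). $\square$

In this example $\mathcal D(R_0)=\theta-\varepsilon\ge1/3$. The failure of thresholds is therefore also visible in the $\mathcal D$-weighted false positives of [1].

**Proposition 5.** *In Perm, every recall miner needs $m=\Omega(\ell\kappa^{2/3}/\varepsilon)$.*

The proof is in Appendix A. Propositions 1–5 together give Theorem 1.

### 3.4. Discussion

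Collisions are informative because all transactions have the same law. Under *drift*, the transactions are independent with arbitrary laws $\mathcal D_1,\dots,\mathcal D_m$. Following [1], the true support is then computed from their average.

**Theorem 2.** *Suppose $1-\theta\le\varepsilon\le\theta/2$. If (a) and (b) must hold under every drift, the optimal window size for arbitrary miners is given by the threshold column of Theorem 1.*

**Proof.** Bound (1) applies to the average law. The Chernoff–Hoeffding bound, Chebyshev's inequality and the one-event case of (2) hold for independent trials with their average probability. Thus Proposition 1 remains valid. The lower bounds for Set and Seq are inherited from stationary streams.

For Perm, Proposition 5 shows that $m\to\infty$ with $\ell$. Suppose $m\le k/(150\varepsilon)$, and use the stationary stream of Proposition 4 with $w=3u/2$. By (7) and the law of large numbers, with probability at least $4/5-o(1)$ the window determines a frequent $T_y$ with $\rho_S(T_y)\le\theta-\varepsilon$.

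Each such window is also the only outcome of a drifting stream of point masses, for which $\rho=\rho_S$. On that input, (b) forces the miner to reject $T_y$ with probability at least $3/4$. On the stationary stream, it therefore loses a frequent pattern with probability at least $3/5-o(1)$. This contradicts (a). $\square$

The differences between the settings are specific to recall at high supports. The following complement uses standard methods and is proved in Appendix B.

**Theorem 3.** *For stationary streams in all three settings, the following window sizes are optimal and are attained by threshold miners:*

- *$\Theta\big(\ell\theta(1-\theta)/\varepsilon^2\big)$ for recall, if $\varepsilon\le\min(1-\theta,\theta/2)$;*
- *$\Theta\big(\ell(1-\theta)/(\varepsilon\ln(1+\varepsilon/\theta))\big)$ for precision, if $\varepsilon\le(1-\theta)/2$.*

The sequence experiments of [1] use $\theta\le0.2$. Our separation confirms that the setting can matter, but does not explain those measurements.

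## 4. Related works

Mining a sample at a lowered threshold goes back to Toivonen [4]. The closest earlier bounds are those of Chakaravarthy, Pandit and Sabharwal [5], which are linear in the maximum transaction length. The count (1) and its combination with Chernoff bounds follow their method.

Riondato and Upfal [6] obtain sample sizes for itemsets through the VC-dimension, and Riondato and Vandin [7] compute a threshold that excludes false positives. For sequences, Servan-Schreiber, Riondato and Zgraggen [8] give VC bounds. Santoro, Tonon and Vandin [9] use VC and Rademacher bounds to exclude either kind of error.

In the range of Theorem 1, the best worst-case bound we know how to derive from these methods is $O(\ell/(\varepsilon\ln(2/\kappa)))$ in all three settings. Theorem 1 improves it polynomially in $\kappa$ for Set and Perm, and shows that it is optimal for Seq. Proposition 4 covers every method that ends by applying one threshold, however that threshold is computed.

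Liberty, Mitzenmacher, Thaler and Ullman [10] distinguish guarantees for all itemsets from guarantees for each itemset, and prove space lower bounds for sketches. Definition 1 combines one guarantee of each kind and measures the number of observations.

Several proof devices have earlier sources. The short witnesses of Section 3.1 are in the spirit of sample compression [11]. Collision counts are a standard tool of distribution testing [12], where lower bounds often match low multiplicities [13], as Appendix A does. The sequence in Proposition 3 is an OR gadget, an idea familiar from hardness proofs for longest common subsequences [14]. The assignment in Proposition 4 is the one behind cuckoo hashing [15].

## 5. Conclusion

For long transactions and high supports, perfect recall has three different prices, according to whether the data are unordered, ordered, or ordered with repetitions. Two occurrences of each item already give the full difficulty of sequences. On stationary repetition-free streams, counting collisions saves a factor of order $\kappa^{-1/6}$ over every threshold miner. Arbitrary drift removes this advantage.

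Two questions remain open. One is to find the optimal window when $\kappa$ decreases quickly with $\ell$, so that collisions become scarce. The other is whether arbitrary miners can do better if (b) is required only under the weighting by $\mathcal D$.

## Appendix A. Proof of Proposition 5

We plant one comparatively likely flaw in each block and hide it among decoys. Use the block construction with
$$q=\lceil(160/\kappa)^{1/3}\rceil,\qquad d=2q+1,\qquad n=2q^2,\qquad p=4\varepsilon/k.$$
We rule out every $m\le1/(qp)$. Since $1/(qp)=\Theta(\ell\kappa^{2/3}/\varepsilon)$, this proves the proposition.

*The stream.* Introduce the following labels $\lambda$, with probabilities $p_\lambda$:

| Type | Number | Probability of each |
|---|---|---|
| heavy, denoted $h$ | $1$ | $p$ |
| medium | $n$ | $p/q$ |
| light | $n$ | $p/q^2$ |
| null | $1$ | $0$ |

There are at most $d^2$ labels, and their total probability is below one for large $\ell$. For each block $i$, draw an independent uniform injection $\omega_i$ from labels to flaws. These injections determine $\mathcal D$: independently in each block, a transaction has flaw $\omega_i(\lambda)$ with probability $p_\lambda$, and has no flaw with the remaining probability.

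Let $T=T_y$ with $y_i=\omega_i(h)$. Since $u\le\min(2\varepsilon,2/3)$,
$$\rho(T)=(1-p)^k\le e^{-2u}\le1-u=\theta-\varepsilon.$$

*The second explanation.* Fix a block and drop its index. Let $\xi$ be the list of its $m$ label outcomes, and let $N_\lambda$ count the occurrences of $\lambda$. Call a label *special* if it is light and occurs exactly once, or is medium and occurs exactly twice. Let $\sigma$ be the number of special labels. Choose a label $\Lambda$ as follows.

1. If $N_h=0$ and $\sigma\le2$, choose each special label with probability $1/2$, and the null label with the remaining probability.
2. If $N_h=0$ and $\sigma>2$, choose the null label.
3. If $N_h=1$ and $\sigma\le1$, draw a uniform light label. Choose it if it does not occur in $\xi$, and choose $h$ otherwise.
4. If $N_h=2$ and $\sigma\le1$, do the same with a uniform medium label.
5. In all other cases, choose $h$.

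Let $\tau_\lambda$ exchange the labels $h$ and $\lambda$. We claim that
$$(\tau_\Lambda\xi,\Lambda)\text{ has the same law as }(\xi,\Lambda).\tag{8}$$

If $\Lambda$ is heavy or null, the exchange leaves $\xi$ unchanged. For a light label $\lambda$, the exchange is a bijection between
$$\{N_h=1,\ N_\lambda=0,\ \sigma\le1\}\quad\text{and}\quad\{N_h=0,\ N_\lambda=1,\ \sigma\le2\}.$$
These are the only cases in which $\lambda$ can be chosen, and its probabilities of being chosen are $1/n$ and $1/2$ respectively. Passing from the first set to the second multiplies the probability of $\xi$ by $q^{-2}=2/n$. The joint probabilities therefore agree.

For a medium label, replace the count one by two. The probability ratio is again $(1/q)^2=2/n$. This proves (8).

The injection $\omega'=\omega\circ\tau_\Lambda$ is uniform and independent of $(\xi,\Lambda)$. Moreover,
$$\big(\omega(\xi),\omega(\Lambda)\big)=\big(\omega'(\tau_\Lambda\xi),\omega'(h)\big).$$
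By (8), this pair has the law of $(\omega(\xi),\omega(h))$. Make the choices independently in all blocks, and set $T'=T_{y'}$ with $y'_i=\omega_i(\Lambda_i)$. Then $(S,T')$ has the law of $(S,T)$.

*The support of $T'$.* From (8), (2) and $mp\le1/q$,
$$\Pr[\Lambda\text{ light}]\le2\Pr[N_h=1]\le\frac2q,\qquad \Pr[\Lambda\text{ medium}]\le2\Pr[N_h=2]\le\frac1{q^2}.$$

The outcome $\Lambda=h$ requires one of four events: $N_h\ge3$; or $N_h\ge1$ with two special labels; or an occurring label drawn in rule 3; or an occurring label drawn in rule 4. Applying (2) to each gives
$$\Pr[\Lambda=h]\le\frac1{6q^3}+\frac1{2q}\Big(\frac n{q^3}+\frac n{2q^4}\Big)^2+\frac1{q^4}+\frac1{2q^4}\le\frac7{q^3}.$$
Hence $\mathbb E\,p_\Lambda\le10p/q^3$.

A fresh transaction misses $T'$ with probability at most $\sum_ip_{\Lambda_i}$. The expectation of this sum is at most $40\varepsilon/q^3\le v/4$. By Markov's inequality, $T'$ is frequent with probability at least $3/4$, and Lemma 1 applies. $\square$

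## Appendix B. Proof of Theorem 3

*Upper bounds.* For recall, the argument leading to (3) applies unchanged.

For precision, take $\theta'=\theta+\varepsilon/2$. When $m\varepsilon\ge2$, the function $x\mapsto x^{-1}e^{-m\,\mathrm{kl}(\theta'\|x)}$ increases on $(0,\theta]$, since its logarithmic derivative is $x^{-1}\big(m(\theta'-x)/(1-x)-1\big)$. By (1), some infrequent pattern is reported with probability at most $\theta^{-1}2^\ell e^{-m\,\mathrm{kl}(\theta'\|\theta)}$. As in (3),
$$\mathrm{kl}(\theta'\|\theta)\ge\frac{\varepsilon}{4v}\ln\Big(1+\frac{\varepsilon}{4\theta}\Big).$$
Take $m=\lceil\ell/\mathrm{kl}(\theta'\|\theta)\rceil$. The second requirement follows from Chebyshev's inequality.

*Lower bounds.* It suffices to treat Set, since sorting the items embeds it in the other settings. For recall with $v\le4\varepsilon$, the construction giving (6) already yields the required order.

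For precision with $\theta\le4\varepsilon$, use the probes of Proposition 3 with $u$ replaced by $w=\theta+\varepsilon$. Take $r=\lceil\log_2(2w/\theta)\rceil$ and $n=\lfloor\ell/(2r)\rfloor$. The default transaction is empty, and a probe produces all items except its marks. Then $\rho(T_{-y})=\theta+\varepsilon$.

If $m\le n/(8w)$, then (5) gives $\rho(T_{-y'})\le w2^{-r}<\theta$ with probability at least $3/4$. Lemma 1 gives the claimed order.

Two cases remain. For recall with $v>4\varepsilon$, put $c=\theta+\varepsilon$. For precision with $\theta>4\varepsilon$, put $c=\theta-\varepsilon$. In both cases set
$$w=2\min(c,1-c)=\Theta(\theta v),\qquad \eta=4\varepsilon/w\le2/3,\qquad n=\lfloor\ell/2\rfloor.$$

Use items $(j,\pm1)$ and a uniform $y\in\{\pm1\}^n$. A transaction is full with probability $c-w/2$ and empty with probability $1-c-w/2$. Otherwise it lacks only the item $(j,b)$, where $j$ is uniform and $b=y_j$ with probability $(1+\eta)/2$. Then
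$$\rho(T_z)=c-2\varepsilon\langle y,z\rangle/n.$$

Draw $y'$ from the posterior law of $y$ given $S$, conditionally independently of $y$. Put $Z=\langle y,y'\rangle/n$. The coordinates are independent given $S$, so
$$\mathrm{Var}(Z\mid S)\le1/n,\qquad \mathbb E[Z\mid S]=\frac1n\sum_j\mathbb E[y_j\mid S]^2\ge0.$$
Each noisy observation of $y_j$ carries at most $\eta^2$ nats of information. Pinsker's inequality therefore gives
$$\mathbb E\big[\mathbb E[y_j\mid S]^2\big]\le2I(y_j;S)\le2mw\eta^2/n.$$

Suppose $m\le n/(40w\eta^2)$, a bound of order $\ell\theta v/\varepsilon^2$. Markov's inequality gives $\mathbb E[Z\mid S]<1/4$ with probability at least $4/5$. Chebyshev's inequality then gives $Z<1/2$ with probability at least $4/5-o(1)$. Apply Lemma 1 to $(T_y,T_{y'})$ for recall, and to $(T_{-y},T_{-y'})$ for precision. $\square$

## References

[1] P.-A. Laur, R. Nock, J.-E. Symphor, P. Poncelet, Mining evolving data streams for frequent patterns, Pattern Recognition, doi:10.1016/j.patcog.2006.03.006.

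[2] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[3] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, 1989, pp. 148–188.

[4] H. Toivonen, Sampling large databases for association rules, in: VLDB, 1996, pp. 134–145.

[5] V.T. Chakaravarthy, V. Pandit, Y. Sabharwal, Analysis of sampling techniques for association rule mining, in: ICDT, 2009.

[6] M. Riondato, E. Upfal, Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees, in: ECML PKDD, 2012; arXiv:1111.6937.

[7] M. Riondato, F. Vandin, Finding the true frequent itemsets, in: SDM, 2014; arXiv:1301.1218.

[8] S. Servan-Schreiber, M. Riondato, E. Zgraggen, ProSecCo: progressive sequence mining with convergence guarantees, in: ICDM, 2018.

[9] D. Santoro, A. Tonon, F. Vandin, Mining sequential patterns with VC-dimension and Rademacher complexity, Algorithms 13 (2020) 123.

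[10] E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman, Space lower bounds for itemset frequency sketches, in: PODS, 2016; arXiv:1407.3740.

[11] N. Littlestone, M. Warmuth, Relating data compression and learnability, manuscript, 1986.

[12] O. Goldreich, D. Ron, On testing expansion in bounded-degree graphs, ECCC TR00-020, 2000.

[13] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith, Strong lower bounds for approximating distribution support size and the distinct elements problem, SIAM J. Comput. 39 (2009) 813–842.

[14] A. Abboud, A. Backurs, V. Vassilevska Williams, Tight hardness results for LCS and other sequence similarity measures, in: FOCS, 2015.

[15] R. Pagh, F.F. Rodler, Cuckoo hashing, J. Algorithms 51 (2004) 122–144.
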